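# Decomposition of Network Slice Requirements under Arbitrary Request Arrivals: Tight Capacity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical network slicing, an end-to-end (E2E) controller irrevocably divides the latency and reliability targets of each request among several domains. For this network slice request decomposition problem (NSR-DP), existing guarantees under shared resource budgets assume i.i.d. requests. We ask how much capacity that assumption is worth: by what factor must a network be enlarged so that an online controller carries every sequence that a clairvoyant controller carries in the original network? For $J$ resources with M/M/1 demands, the worst-case factor is $1+\frac14\ln J$, up to an additive error of at most $1/384$, for every $J$. For a wider class of demands, which covers joint latency and reliability splitting, $\frac14$ becomes the sharp constant in Hardy's inequality and the error is at most $0.014$. A clipped exponential price attains these bounds, and does so asymptotically when demands must be learned. With a fixed number $n\ge2$ of M/M/1 domains, the optimal factor is $n-\Theta(1/J)$.

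## I. Introduction

### A. Background

A network slice crosses several separately managed domains, typically the access, transport, and core networks. The E2E controller gives each domain a share of the slice's delay budget and of its permitted failure probability. A domain with a small share must serve packets faster, so it reserves more capacity. That capacity is unavailable to later slices.

**NSR-DP:** Kobayashi et al. [1] formalize the choice of shares under cumulative resource budgets and address it with contextual constrained kernel bandits (CCKB). Their reduction to stationary policies and their regret bounds both require i.i.d. requests [1, Assumption 2]. When demand follows service launches or local events, however, early requests may say little about later ones.

### B. Research Objective and Challenges

**Research Objective:** Call a request sequence *feasible* if some choice of decompositions fits it within the nominal capacities. We seek the smallest *capacity factor* $c$ such that an online policy fits every feasible sequence within $c$ times those capacities.

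**Challenges:** The problem is a special case of online load balancing, where a factor $O(\log J)$ is achievable [5] and $\ln J$ is unavoidable [6]. Neither result settles it. The lower bound uses jobs that can be moved entirely off a machine, whereas a slice loads every resource on its path. Conversely, an analysis valid for arbitrary load vectors cannot go below $\ln J$. A sharp answer must use the curvature of the trade-off between delay and capacity.

### C. Proposal

We propose *clipped exponential pricing* (CEP). It keeps the priced primal step of CCKB and replaces the dual update by an explicit function of the current load. The contributions are as follows.

- **Tight Capacity Factor:** CEP has factor $1+\theta_p\ln J$, where $p$ measures curvature and $\theta_p<1/e$ (Theorem 1). No policy improves on this by more than $0.014$. For M/M/1 demands, $\theta_1=1/4$ and the gap is at most $1/384$ (Theorem 3).
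- **Black-Box Domains:** The same factor holds up to a vanishing term when demands are learned (Theorem 2).
- **Few Domains:** For a fixed number $n$ of M/M/1 domains, the optimal factor is $n-\Theta(1/J)$ (Theorem 4). This includes the three-domain architecture.
- **Value of Each Mechanism:** Ignoring the history raises the optimal M/M/1 factor to exactly $(1+\sqrt J)/2$ for square $J$. Ignoring the request raises it to $J$ (Theorem 5).

### D. Paper Organization and Major Symbols

Sec. II reviews related work, and Secs. III and IV define the problem. Sec. V presents CEP and its guarantees, Sec. VI compares it with all other policies, and Sec. VII discusses its design and scope. Proofs are in the appendices.

**Table I. Major symbols**

| Symbol | Meaning |
|---|---|
| $n$, $J$, $d(j)$ | Number of domains, number of resources, domain of resource $j$ |
| $s_t$, $\mathbf x_t$ | Request and decomposition in round $t$ |
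| $m_j(s,\mathbf x)$, $\ell_{t,j}$ | Demand and cumulative load, in units of nominal capacity |
| $p$, $r=1+p$, $\theta_p=r^{-r/p}$ | Regularity exponent and derived constants |
| $\phi_j$, $\pi_j$ | Price function and its floor |

## II. Related Work

### A. Decomposition of E2E Requirements

Kleinrock's square-root capacity assignment [2] and the partition algorithms of Lorenz and Orda [3] optimize against given costs. Gopalan et al. [4] partition the requirements of arriving flows so as to balance link loads. Theirs is the closest earlier problem, but we know of no competitive analysis of it. CCKB [1] learns unknown demands under i.i.d. arrivals.

### B. Online Resource Allocation

Small i.i.d. requests can be allocated almost optimally [10]. For arbitrary arrivals, Aspnes et al. [5] obtain a factor $O(\log J)$ from exponential prices. The nested-set construction of Azar, Naor, and Rom [6] forces $\sum_{k\le J}1/k$, even for fractional assignments.

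Recent work extends the logarithmic guarantee to all symmetric norms, with arbitrary choices of load vectors [7]. It also treats fractional load balancing by minimax arguments [8] and proves water-filling minimax optimal for fractional allocation [9]. Adversarial bandits with knapsacks [11] address the different objective of reward under overload.

We borrow exponential prices from [5], a flat initial price segment from online knapsack algorithms [12], and nested sets from [6]. The weights in Theorem 3 come from the ground states of the improved discrete Hardy inequalities [13], [14]. Proposition 2 is an instance of the classical Schur test.

**Takeaway.** Guarantees that cover general load balancing are necessarily at least $\ln J$. The bounds below beat that barrier by an asymptotic factor $1/\theta_p>e$, equal to $4$ for M/M/1 demands, and have matching lower bounds.

## III. System Model

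### A. Network and Request Model

There are $J$ resources, partitioned among $n$ domains. Each has nominal capacity $1$. A request $s$ specifies:

- a nonempty set $\Gamma(s)$ of resources, such as a path or a multicast tree;
- a compact convex set $\mathcal X(s)$ of decompositions, such as the product of simplices in [1];
- demands $m_j(s,\mathbf x)\in(0,\infty]$ for $j\in\Gamma(s)$, all finite for at least one $\mathbf x$.

Demands outside $\Gamma(s)$ are zero. Reservations persist, so the load after round $t$ is $\ell_{t,j}=\sum_{i\le t}m_j(s_i,\mathbf x_i)$.

### B. Regular Demands

**Definition 1 (Regular request).** For $p>0$, a request is *$p$-regular* if $m_j(s,\cdot)^{-p}$ is continuous and concave on $\mathcal X(s)$ for every $j\in\Gamma(s)$. Here $\infty^{-p}=0$.

**Example 1 (Latency split).** An M/M/1 queue with arrival rate $\lambda$ meets deadline $w\delta$ with probability $g$ if and only if its service rate is at least $\lambda-\ln(1-g)/(w\delta)$. Accordingly, an *M/M/1 request* has as its decomposition a probability vector $\mathbf w$ over the domains, and

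$$m_j=b_j+\frac{a_j}{w_{d(j)}},\qquad a_j>0,\ b_j\ge0\quad(j\in\Gamma(s)).\tag{1}$$

We set $a_j=b_j=0$ outside $\Gamma(s)$. Such a request is $1$-regular.

Regularity survives when guarantee levels are split too. Following [1], give domain $d$ the latency guarantee $g^{\eta_d}$ and the non-drop guarantee $\tilde g^{\tilde\eta_d}$, where $g,\tilde g\in(0,1)$. Let $\tau_j$ be the propagation delay, and model drops by the probability that the queue holds at least $K_j\ge1$ packets. The demand is then proportional to

$$\max\left\{\lambda_j+\frac{-\ln(1-g^{\eta_d})}{w_d\delta-\tau_j},\ \lambda_j\big(1-\tilde g^{\tilde\eta_d}\big)^{-1/K_j}\right\},\qquad d=d(j),\ \lambda_j>0.\tag{2}$$

The decomposition $(\mathbf w,\boldsymbol\eta,\tilde{\boldsymbol\eta})$ ranges over three simplices, subject to $w_{d(j)}\delta\ge\tau_j$.

**Proposition 1 (Joint splitting).** Requests with demands (2) are $p$-regular for $p=1-g/\ln\frac1{1-g}$.

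The proof is in Appendix A. For $g=0.9999$, this gives $p>0.89$ and $\theta_p<0.259$.

## IV. NSR-DP under Arbitrary Arrivals

### A. Offline Feasibility

A sequence $s_1,\dots,s_T$ is *feasible* if there are decompositions $\mathbf x_t^*$ whose demands $u^*_{t,j}=m_j(s_t,\mathbf x_t^*)$ satisfy $\sum_tu^*_{t,j}\le1$ for every $j$.

**Proposition 2 (Spectral criterion).** Consider M/M/1 requests that each use at most one resource per domain. Put

$$\mathbf v_t=(\sqrt{a_{t,j}})_j,\qquad M=\sum_t\big(\mathbf v_t\mathbf v_t^\top+\operatorname{diag}\mathbf b_t\big).$$

The sequence is feasible if and only if $M\preceq I$.

The proof is in Appendix A.

### B. Policy Evaluation Criterion

An online policy selects $\mathbf x_t$ from $s_t$ and the past.

**Definition 2 (Capacity factor).** A policy has *factor $c$* if $\mathbb E\,\ell_{T,j}\le c$ for every feasible sequence and every $j$.

The expectation is over the policy's randomization. Our policies are deterministic, so with known demands and capacities $c$ they never have a request rejected. Our lower bounds also cover randomized policies.

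## V. Proposed Method

**Method Overview:** The price of a resource is constant at low load, then grows exponentially, and is finally constant again. We first treat known demands and then learned demands.

### A. Clipped Exponential Pricing

Fix floors $\pi_j\in(0,1]$. With $r=1+p$, define

$$\ell^\circ=r^{-1/p},\qquad\theta_p=r^{-r/p},\qquad c_j=1+\theta_p\ln(1/\pi_j),$$

$$\phi_j(\ell)=\operatorname{clip}_{[\pi_j,1]}\Big(\pi_je^{(\ell-\ell^\circ)/\theta_p}\Big),\qquad\chi_j=\phi_j^{1/r}.$$

**Algorithm 1 (CEP).** Start from zero loads. In round $t$:

1. *Average the prices.* Put $\bar\chi_{t,j}(u)=\frac1u\int_{\ell_{t-1,j}}^{\ell_{t-1,j}+u}\chi_j$.
2. *Primal step.* Select
$$\mathbf x_t\in\arg\min_{\mathbf x\in\mathcal X(s_t)}\sum_j\int_0^{m_j(s_t,\mathbf x)}\bar\chi_{t,j}(u)^r\,du.$$
3. *Update.* Add the resulting demands to the loads.

The objective is convex, continuous as an extended-valued function, and somewhere finite. Its minimum is therefore attained.

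### B. Instantiation for Black-Box Domains

Suppose now that $m_j$ is unknown. The controller observes a consumption $U_{t,j}\in[0,\bar u]$ with conditional mean $m_j(s_t,\mathbf x_t)$, and loads accumulate the $U_{t,j}$. Given continuous surrogates $\underline m_{t,j}$ built from the past, it selects

$$\mathbf x_t\in\arg\min_{\mathbf x}\sum_j\phi_j(\ell_{t-1,j})\,\underline m_{t,j}(s_t,\mathbf x).\tag{3}$$

We use the same two kinds of surrogate condition as [1]:

- **(C1)** $\underline m_{t,j}(s_t,\cdot)\le m_j(s_t,\cdot)$ for all $t,j$.
- **(C2)** $\sum_{t,j}(m_j-\underline m_{t,j})(s_t,\mathbf x_t)\le\mathcal W$.

### C. Theoretical Guarantees

**Theorem 1 (Capacity factor of CEP).** On every feasible sequence of $p$-regular requests, Algorithm 1 satisfies

$$\sum_{j:\ \ell_{T,j}\ge c_j}\Big(1+\frac{\ell_{T,j}-c_j}{\theta_p}\Big)\le\sum_j\pi_j.\tag{4}$$

Hence $\ell_{T,j}\le c_j$ for all $j$ whenever $\sum_j\pi_j\le1$. With $\pi_j=1/J$, CEP has factor $1+\theta_p\ln J$.

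The proof is in Appendix B. Requests may have any size, and the horizon need not be known.

Other floors give other design rules. If $\pi_j$ is resource $j$'s share of the nominal equipment cost, and cost is linear in capacity, the total cost grows by the factor $1+\theta_p\sum_j\pi_j\ln(1/\pi_j)$. If $p=1$ and $\pi_j=e^{-4}$, fewer than 2% of the resources reach load $2$, whatever the size of the network.

**Theorem 2 (Learned demands).** Let $\pi_j=1/J$ and fix a feasible sequence of $p$-regular requests. Suppose that (C1) and (C2) hold with probability at least $1-\alpha$, and put

$$\varepsilon=\sqrt{\mathcal W}+\bar u\sqrt{T\ln(6J/\alpha)}.$$

There is a constant $C=C(J,p)$ such that, if $\varepsilon\le1/C$, rule (3) satisfies

$$\max_j\ell_{T,j}\le1+\theta_p\ln J+C\varepsilon$$

with probability at least $1-2\alpha$.

The proof is in Appendix C.

For example, let $\bar u=O(1/T)$, and let each $m_j/\bar u$, restricted to requests that use $j$, have bounded norm in the reproducing kernel Hilbert space of a bounded kernel. The Gaussian-process lower confidence bounds of [16, Theorem 2 and Lemma 4] hold for adaptively chosen inputs. For fixed $J$ and $\alpha$, they give (C1) and (C2) with $\mathcal W=O(\bar u\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. Thus $\varepsilon\to0$ whenever $\gamma_T=o(\sqrt T)$.

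## VI. Evaluation

The evaluation is analytical. We compare CEP with all online policies, limit the number of domains, and then remove each of its two sources of information.

### A. Overall Optimality

**Theorem 3 (Lower bound).** Let each domain contain one resource. Even for requests with demands $m_j=a\,w_j^{-1/p}$ on $\Gamma(s)$, every online policy has factor at least

$$\sum_{k=1}^J\big(k^{1/r}-(k-1)^{1/r}\big)^{r/p}\ \ge\ 1+\theta_p\ln J-0.014.$$

For $p=1$, these are M/M/1 requests and the sum is at least $1+\frac14\ln J-\frac1{384}$.

The proof is in Appendix D. It is unchanged if each request is divided into many small equal requests.

### B. Effect of the Number of Domains

Let $c^*(n,J)$ be the optimal factor for M/M/1 requests in the worst network with at most $n$ domains and at most $J$ resources.

**Theorem 4 (Few domains).** Let $2\le n\le J$.

*(i)* There is a constant $C_n$ such that

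$$n-\frac{C_n}J\le c^*(n,J)\le n-\frac{3(n-1)^2}{4J}.$$

*(ii)* With $N=\lfloor J/n\rfloor$ and $\kappa=(\sqrt n-\sqrt{n-1})^2$,

$$c^*(n,J)\ge n-(n-1)(0.96N)^{-\kappa}.$$

*(iii)* Uniformly, $c^*(n,J)=\Theta(\min\{n,\ln J\})$. As $J\to\infty$, it is asymptotic to $n$ if $n=o(\ln J)$, and to $\frac14\ln J$ if $\ln J=o(n)$.

The proof is in Appendix E.

With three domains, the equal split has factor $3$ and is therefore optimal in the limit of very large networks. At moderate sizes CEP does much better. The Tree topology of [1] has 28 downlink resources, for which Theorem 1 gives $1.84$ under (1), and $1.87$ under (2) with $g=0.9999$.

### C. Effects of History and Request Information

The experiments of [1] remove the dual mechanism and the request conditioning in turn. The next theorem is a worst-case counterpart.

**Theorem 5 (Ablations).** Consider M/M/1 requests, with one resource in each domain.

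*(i)* The square-root rule $w_j\propto\sqrt{a_j}$ has factor $(1+\sqrt J)/2$. If $J$ is a square, no policy that ignores the history and round number does better.

*(ii)* Among policies that choose $\mathbf w_t$ before seeing $s_t$, the optimal factor is $J$.

The proof is in Appendix F.

**Table II. Capacity factors for M/M/1 requests with one resource per domain**

| $J$ | 4 | 25 | 100 | 10,000 |
|---|---|---|---|---|
| Lower bound for all policies | 1.343 | 1.802 | 2.148 | 3.299 |
| CEP | 1.347 | 1.805 | 2.152 | 3.303 |
| Best without history | 1.5 | 3 | 5.5 | 50.5 |
| Best without the request | 4 | 25 | 100 | 10,000 |

## VII. Discussion

### A. Rationale for the Price Design

Feasibility implies that the potentials $(\int_0^\ell\chi_j)^r-\int_0^\ell\chi_j^r$ have a nonpositive sum. One resource can therefore become heavily loaded only if the others contribute negative potential. The exponential segment raises the price at exactly the rate that keeps the potential from falling further. The cap then lets the potential rise. The resulting constant is $\theta_p=(1-1/q)^q$ with $q=1+1/p$, the sharp constant in Hardy's $\ell_q$ inequality.

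### B. Scope

The guarantees concern feasible sequences and say nothing about revenue under overload. Rejection is assumed to result only from insufficient capacity. We have not shown that the exact M/M/1/$K$ model simulated in [1] is regular.

The lower bounds choose paths and coefficients freely, so a particular topology may need less capacity. The constant $C_n$ in Theorem 4(i) is very large and has not been optimized.

## VIII. Conclusion

Irrevocable decomposition under arbitrary arrivals requires a worst-case capacity factor of $1+\theta_p\ln J$, to within $0.014$. An explicit price attains it. With a fixed number $n$ of M/M/1 domains, the optimal factor approaches $n$ at rate $1/J$. The exact value within the remaining additive gap, and the optimal factor for a given topology, remain open.

## Appendix A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\mathcal C_p$ be the class of positive functions $m$ with $m^{-p}$ continuous and concave. We use three facts:

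- $\mathcal C_p\subseteq\mathcal C_{p'}$ for $p'\le p$.
- $\mathcal C_p$ is closed under maxima and sums.
- A product of members of $\mathcal C_{p_1}$ and $\mathcal C_{p_2}$ lies in $\mathcal C_p$ when $1/p=1/p_1+1/p_2$.

They follow by composing with $h^{p'/p}$, $\min\{h_1,h_2\}$, $(h_1^{-1/p}+h_2^{-1/p})^{-p}$, and $h_1^{p/p_1}h_2^{p/p_2}$, each of which is continuous, concave, and nondecreasing.

Let $L=\ln\frac1{1-g}$ and $f(z)=-\ln(1-e^{-z})$ for $0<z\le\ln(1/g)$. With $y=e^{-z}\ge g$,

$$\frac{ff''}{(f')^2}=\frac{-\ln(1-y)}y\ge\frac Lg.$$

The function $f^{-q}$ is concave when $ff''\ge(1+q)(f')^2$, and it tends to $0$ as $z\to0$. Hence $-\ln(1-g^{\eta_d})$ lies in $\mathcal C_{L/g-1}$.

Since $1/(w_d\delta-\tau_j)\in\mathcal C_1$, the fraction in (2) lies in $\mathcal C_p$ with $1/p=1+g/(L-g)$, that is, $p=1-g/L$. The second entry of the maximum lies in $\mathcal C_{K_j}\subseteq\mathcal C_p$, because $1-\tilde g^{\tilde\eta_d}$ is concave. Closure under sums and maxima completes the proof. ∎

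*Proof of Proposition 2.* If the sequence is feasible, Cauchy–Schwarz gives

$$\langle\mathbf v_t,\mathbf y\rangle^2\le\sum_{j\in\Gamma(s_t)}a_{t,j}y_j^2/w^*_{t,d(j)}.$$

Adding the diagonal terms and summing over $t$ gives $\mathbf y^\top M\mathbf y\le\|\mathbf y\|^2$.

Conversely, let $M\preceq I$. Perron vectors of the irreducible blocks of $M$ form a vector $\mathbf y>0$ with $M\mathbf y\le\mathbf y$. Choose $w^*_{t,d(j)}=v_{t,j}y_j/\langle\mathbf v_t,\mathbf y\rangle$ for $j\in\Gamma(s_t)$. The load of $j$ is then $(M\mathbf y)_j/y_j\le1$. ∎

## Appendix B. Proof of Theorem 1

**Proof idea.** Regularity turns the optimality of each primal step into a comparison with the offline demands. Hölder's inequality then eliminates those demands, leaving an inequality in the online loads alone.

Sums involving demands run over pairs with $j\in\Gamma(s_t)$.

**Lemma 1 (First-order condition).** For a $p$-regular request, let $\hat{\mathbf x}$ minimize $\sum_jG_j(m_j(\mathbf x))$, where each $G_j$ is nondecreasing and continuously differentiable. Suppose its demands $\hat u_j$ are finite. If $u_j$ are the finite demands of any other decomposition $\mathbf x$, then

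$$\sum_jG_j'(\hat u_j)\,\hat u_j\big[(\hat u_j/u_j)^p-1\big]\le0.$$

*Proof.* By regularity, the demand at $(1-\gamma)\hat{\mathbf x}+\gamma\mathbf x$ is at most

$$f_j(\gamma)=\big((1-\gamma)\hat u_j^{-p}+\gamma u_j^{-p}\big)^{-1/p}.$$

Since $f_j(0)=\hat u_j$, the function $\sum_jG_j(f_j(\gamma))$ is minimized over $[0,1]$ at $0$. Its derivative there is nonnegative, and $f_j'(0)=-\frac1p\hat u_j[(\hat u_j/u_j)^p-1]$. ∎

**Lemma 2 (Elimination of the offline demands).** For a feasible sequence, suppose that nonnegative numbers $\omega_{t,j},u_{t,j}$ satisfy

$$\sum_j\omega_{t,j}^ru_{t,j}\big[(u_{t,j}/u^*_{t,j})^p-1\big]\le0\quad\text{for every }t.$$

Then

$$\sum_j\Big(\sum_t\omega_{t,j}u_{t,j}\Big)^r\le\sum_{t,j}\omega_{t,j}^ru_{t,j}.$$

*Proof.* Hölder's inequality and $\sum_tu^*_{t,j}\le1$ give

$$\Big(\sum_t\omega_{t,j}u_{t,j}\Big)^r\le\Big(\sum_tu^*_{t,j}\Big)^p\sum_t\frac{(\omega_{t,j}u_{t,j})^r}{(u^*_{t,j})^p}\le\sum_t\omega_{t,j}^ru_{t,j}\Big(\frac{u_{t,j}}{u^*_{t,j}}\Big)^p.$$

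Sum over $j$ and apply the hypothesis. ∎

**Lemma 3 (Potential).** Let $\Psi_j(\ell)=(\int_0^\ell\chi_j)^r-\int_0^\ell\phi_j$. For all $\ell\ge0$,

$$\Psi_j(\ell)\ge-p\theta_p\pi_j+p(\theta_p+\ell-c_j)\,\mathbf 1\{\ell\ge c_j\}.$$

*Proof.* Drop the index $j$. Note that $r(\ell^\circ)^p=1$ and $r\theta_p=\ell^\circ$. The function $f(z)=z^r-z$ on $[0,\infty)$ has minimum $f(\ell^\circ)=-p\theta_p$. The price reaches $1$ at load $\ell^\circ+c-1$. There are three ranges.

- For $\ell\le\ell^\circ$, we have $\Psi(\ell)=\pi f(\ell)\ge-p\theta_p\pi$.
- For $\ell^\circ\le\ell\le\ell^\circ+c-1$, we have $\chi(\ell)=\pi^{1/r}e^{(\ell-\ell^\circ)/\ell^\circ}$, so $\int_0^\ell\chi=\ell^\circ\chi(\ell)$. Thus $\Psi'=r(\ell^\circ\chi)^p\chi-\chi^r=0$, and $\Psi=-p\theta_p\pi$.
- For larger $\ell$, we have $\chi=1$ and $\int_0^\ell\chi=\ell-c+1$. Thus $\Psi(\ell)=-p\theta_p\pi+p\theta_p+f(\ell-c+1)$.

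In the last range, use $f\ge-p\theta_p$ when $\ell<c$, and $f(1+y)\ge py$ with $y=\ell-c$ otherwise. ∎

*Proof of Theorem 1.* Let $u_{t,j}$ be the demands selected by CEP, and put $\omega_{t,j}=\bar\chi_{t,j}(u_{t,j})$. Lemma 1, with comparator $\mathbf x_t^*$, gives the hypothesis of Lemma 2. By definition and by Jensen's inequality, respectively,

$$\omega_{t,j}u_{t,j}=\int_{\ell_{t-1,j}}^{\ell_{t,j}}\chi_j,\qquad\omega_{t,j}^ru_{t,j}\le\int_{\ell_{t-1,j}}^{\ell_{t,j}}\phi_j.$$

Lemma 2 therefore gives $\sum_j\Psi_j(\ell_{T,j})\le0$. Applying Lemma 3 and dividing by $p\theta_p$ yields (4). If some $\ell_{T,j}>c_j$, the left side of (4) exceeds $1$, which is impossible when $\sum_j\pi_j\le1$. ∎

## Appendix C. Proof of Theorem 2

Write $c=1+\theta_p\ln J$ and assume $\varepsilon\le1$. Note that $\bar u\le\varepsilon$. All resources share the functions $\phi,\chi,\Psi$. Implied constants depend only on $J$ and $p$.

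Let $u_{t,j}=m_j(s_t,\mathbf x_t)$ and $\phi_{t,j}=\phi(\ell_{t-1,j})$. Let $\hat u_{t,j}$ be the demands of a minimizer of $\sum_j\phi_{t,j}m_j(s_t,\cdot)$.

*1) Confidence Event.* Apply the maximal Azuma–Hoeffding inequality and a union bound. With probability at least $1-\alpha$,

$$\Big|\sum_{t\le\tau}\omega(\ell_{t-1,j})(U_{t,j}-u_{t,j})\Big|\le\varepsilon\tag{5}$$

for all $j$, all $\tau\le T$, and $\omega\in\{1,\chi,\phi\}$. Work on the event where (5), (C1), and (C2) hold.

Let $\tau$ be the first round in which a load exceeds $c+1$, or $T$ if there is none. Then $\ell_{\tau,j}\le c+2$ and $\sum_{t\le\tau}u_{t,j}\le c+3$.

*2) Distance to the Exact Minimizers.* By (3), (C1), and $\phi\le1$,

$$\sum_j\phi_{t,j}(u_{t,j}-\hat u_{t,j})\le\sum_j(m_j-\underline m_{t,j})(s_t,\mathbf x_t).$$

Apply Lemma 1 with comparator $\mathbf x_t$, and use $(z^p-1)/p\ge\ln z\ge2(1-z^{-1/2})$. This gives

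$$\sum_j2\phi_{t,j}\big(\hat u_{t,j}-\sqrt{u_{t,j}\hat u_{t,j}}\big)\le0.$$

Add the two inequalities and sum over $t$. Since $\phi\ge1/J$,

$$\sum_{t,j}\big(\sqrt{u_{t,j}}-\sqrt{\hat u_{t,j}}\big)^2\le J\mathcal W.$$

By Cauchy–Schwarz, $\sum_{t\le\tau}|u_{t,j}-\hat u_{t,j}|\le2\sqrt{(c+3)J\mathcal W}+J\mathcal W=O(\varepsilon)$.

*3) Potential Bound.* Each $\omega\in\{\chi,\phi\}$ is nondecreasing with values in $[0,1]$. Its left Riemann sum $\sum_{t\le\tau}\omega(\ell_{t-1,j})U_{t,j}$ is therefore within $\bar u$ of $\int_0^{\ell_{\tau,j}}\omega$. Together with (5) and step 2, this gives

$$\sum_{t\le\tau}\omega(\ell_{t-1,j})\,\hat u_{t,j}=\int_0^{\ell_{\tau,j}}\omega+O(\varepsilon).$$

Lemmas 1 and 2 apply to the first $\tau$ rounds, with demands $\hat u_{t,j}$ and weights $\chi(\ell_{t-1,j})$. They yield $\sum_j\Psi(\ell_{\tau,j})\le O(\varepsilon)$.

By Lemma 3, $\max_j\ell_{\tau,j}\le c+O(\varepsilon)$. For small enough $\varepsilon$ this is at most $c+1$, so $\tau=T$. ∎

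## Appendix D. Proof of Theorem 3

Put $y_k=k^{1/r}-(k-1)^{1/r}$ for $k\le J$, and $y_{J+1}=0$. This sequence is strictly decreasing. Define

$$a_k=\big(y_k^{1/p}-y_{k+1}^{1/p}\big)\,k^{-1/(rp)}.$$

*1) Construction.* Let $S_J$ contain all resources. For $k=J,\dots,1$, issue the request with demands $a_kw_j^{-1/p}$ on $S_k$. Then form $S_{k-1}$ by deleting a resource of least expected load, and give that resource rank $k$. The sequence depends on the policy but not on its random choices.

*2) Feasibility.* In the request on $S_k$, give rank $i\le k$ the share $y_i/k^{1/r}$. These shares sum to $1$. The total load of rank $i$ is

$$y_i^{-1/p}\sum_{k\ge i}\big(y_k^{1/p}-y_{k+1}^{1/p}\big)=1.$$

*3) Online Load.* By convexity, the request on $S_k$ raises the mean load on $S_k$ by at least $a_kk^{1/p}$. Deletion does not lower the mean expected load. Summation by parts shows that rank $1$ ends with expected load at least

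$$\sum_{k=1}^J\big(y_k^{1/p}-y_{k+1}^{1/p}\big)k^{1/r}=\sum_{k=1}^Jy_k^{r/p}.$$

*4) Numerical Bounds.* We have $y_1=1$. By convexity,

$$y_k=\frac1r\int_{k-1}^kz^{-p/r}dz\ge\frac1r\Big(k-\frac12\Big)^{-p/r},$$

so $y_k^{r/p}\ge\theta_p/(k-\frac12)$. The positive numbers $\ln\frac k{k-1}-\frac1{k-1/2}$, $k\ge2$, sum to $2-\gamma_E-\ln4<0.037$, where $\gamma_E$ is Euler's constant. Hence

$$\sum_{k=2}^J\frac1{k-1/2}\ge\ln J-0.037.\tag{6}$$

Since $\theta_p<1/e$, the first claim follows.

For $p=1$ and $k\ge2$, we have $y_k^2=\tanh z_k\ge z_k-z_k^3/3$, where $z_k=\frac14\ln\frac k{k-1}$. Moreover,

$$(4z_k)^3\le\big(k(k-1)\big)^{-3/2}\le\tfrac12\big((k-1)^{-2}-k^{-2}\big).$$

Thus $\sum_{k\ge2}z_k^3/3\le1/384$, while $\sum_{k=2}^Jz_k=\frac14\ln J$. ∎

## Appendix E. Proof of Theorem 4

### A. Upper Bound in (i)

Let $A_{t,d}=\sum_{j:d(j)=d}a_{t,j}$. Fix a resource $j$ in domain $d$, and put $\sigma=1-\sum_t(a_{t,j}+b_{t,j})\ge0$.

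The equal split gives $j$ load at most $n(1-\sigma)$. The rule $w_{t,e}\propto\sqrt{A_{t,e}}$ gives it load at most

$$1-\sigma+\sum_t\sqrt{a_{t,j}}\,R_t,\qquad R_t=\sum_{e\ne d}\sqrt{A_{t,e}}.$$

Let $O_t$ be the total offline demand of request $t$ outside domain $d$. Cauchy–Schwarz gives $R_t^2\le(1-w^*_{t,d})O_t$. Feasibility gives $\sum_tO_t\le J$ and $\sum_ta_{t,j}(1-w^*_{t,d})\le\sigma$. Hence $\sum_t\sqrt{a_{t,j}}R_t\le\sqrt{\sigma J}$.

Mix the two splits, with weight $\gamma$ on the second. By convexity, the load of $j$ is at most

$$\big(n-\gamma(n-1)\big)(1-\sigma)+\gamma\sqrt{\sigma J}\le n-\gamma(n-1)+\gamma^2J/4,$$

where we used $n-\gamma(n-1)\ge1$. Take $\gamma=(n-1)/J$. ∎

### B. Bundles

Both lower bounds use requests with $\mathbf b=0$ and one resource per domain. We may assume that expected loads stay finite. At any time, define the *slack* and the *score* of resource $j$ by

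$$\sigma(j)=1-\sum_ta_{t,j},\qquad z(j)=\mathbb E\,\ell_j+n\sigma(j).$$

Every score starts at $n$.

Take a set $B_d$ and a number $a_d>0$ in each domain. The *bundle* $(B_d,a_d)_d$ contains one request for each tuple in $\prod_dB_d$, with coefficient $a_d|B_d|/\prod_e|B_e|$ in domain $d$. It lowers the slack of each member of $B_d$ by $a_d$.

Let $\Delta_d$ be the resulting change in the mean score on $B_d$. Every split has $\sum_d1/w_d\ge n^2$, so

$$\sum_d\Delta_d/a_d\ge0.\tag{7}$$

### C. Proof of (ii) and (iii)

Put $\rho=(1-\kappa)/2$, which satisfies $\rho^2=(n-1)(1-2\rho)$. Write $\bar y_k$ for the mean of $y_1,\dots,y_k$. Let $y_1=1$, $y_k=\rho\bar y_{k-1}$ for $2\le k\le N$, and $y_{N+1}=0$. This sequence is strictly decreasing. Define $\sigma_{N+1}=1$ and

$$\sigma_k=\sigma_{k+1}\,\frac{y_{k+1}+(n-1)\bar y_k}{y_k+(n-1)\bar y_k}.\tag{8}$$

*1) Construction.* Start with $N$ active resources in each domain. For $k=N,\dots,1$, issue the bundle on the active sets with every $a_d=\sigma_{k+1}-\sigma_k$. Then deactivate a resource of least score in each domain, and give it rank $k$.

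By (7), the mean active score never decreases. Some resource of rank $1$ therefore has expected load at least $n(1-\sigma_1)$.

*2) Feasibility.* For a tuple with ranks $(i_d)_d$, choose $w_d\propto y_{i_d}$. Equation (8) is equivalent to

$$(n-1)(\sigma_{k+1}-\sigma_k)\bar y_k=\sigma_ky_k-\sigma_{k+1}y_{k+1}.$$

The load of a resource of rank $i$ is thus

$$\sum_{k\ge i}(\sigma_{k+1}-\sigma_k)\Big(1+\frac{(n-1)\bar y_k}{y_i}\Big)=(1-\sigma_i)+\sigma_i=1.$$

*3) Value.* For $k\ge2$, we have $y_k/\bar y_k=k\rho/(k-1+\rho)$. The equation for $\rho$ then gives

$$n-1+\frac{y_k}{\bar y_k}=\frac{(n-1+\rho)(k-\rho)}{k-1+\rho}.$$

Multiply the ratios in (8), and use $\frac{1-x}{1+x}\le e^{-2x}$ and (6):

$$\sigma_1=\frac{n-1}n\prod_{k=2}^N\frac{2k-1-\kappa}{2k-1+\kappa}\le\frac{n-1}n(0.96N)^{-\kappa}.$$

This proves (ii).

For (iii), Theorem 1 and the equal split give $c^*\le\min\{n,1+\frac14\ln J\}$. Also, $c^*$ is nondecreasing in $n$, and $\frac1{4n}\le\kappa\le\frac1{4(n-1)}$. For large $J$, applying (ii) with $\min\{n,\lceil\ln J\rceil\}$ domains gives the order of $c^*$ and the case $n=o(\ln J)$. Applying it with $\min\{n,\lceil\ln^2J\rceil\}$ domains gives the case $\ln J=o(n)$. For bounded $J$, use $c^*\ge1$. ∎

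### D. Lower Bound in (i)

**Proof idea.** In the preceding construction, nearly full resources share requests only with one another, which makes convergence slow. Here they are paired with a fresh group. A policy that protects them must overload the fresh group, which is attacked next.

Write $y[A]=|A|^{-1/2}\sum_{j\in A}y_j$. We need the following discrete form of Muckenhoupt's criterion [15].

**Lemma 4.** Let $A_0\supseteq\dots\supseteq A_L$ be nonempty finite sets, let $C_i\ge0$, and let $\sigma(j)>0$. Put $P_l=\sum_{i\le l}C_i/|A_i|$ and $Q_l=\sum_{j\in A_l}1/\sigma(j)$. If $P_lQ_l\le1/4$ for every $l$, then

$$\sum_iC_i\,y[A_i]^2\le\sum_{j\in A_0}\sigma(j)y_j^2\quad\text{for all }\mathbf y.$$

*Proof.* Order $A_0$ so that each $A_i$ is an initial segment, and let $T_j=\sum_{k\le j}1/\sigma(k)$. Since $\sum_{j\in A_i}1/(\sigma(j)\sqrt{T_j})\le2\sqrt{Q_i}$, Cauchy–Schwarz gives

$$\Big(\sum_{j\in A_i}y_j\Big)^2\le2\sqrt{Q_i}\sum_{j\in A_i}\sqrt{T_j}\,\sigma(j)y_j^2.$$

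Multiply by $C_i/|A_i|$ and sum over $i$. If $A_l$ is the last set containing $j$, the coefficient of $\sigma(j)y_j^2$ is at most

$$\sqrt{Q_l}\sum_{i\le l,\ C_i>0}\frac{C_i/|A_i|}{\sqrt{P_i}}\le2\sqrt{P_lQ_l}\le1.\qquad∎$$

*1) Construction.* Let $\epsilon=10^{-3}$, and choose an integer $K=K(n)$ with $54n^2(1-\epsilon/n)^K\le\epsilon^2$. For $H=0,\dots,R$, group $H$ has $2^{K+H}$ resources in each domain, all initially active.

Process the groups in the order $H=R,\dots,1$. When group $H$ starts, its members have a common slack $\sigma_0$. Let $A_{0,d}$ be its part in domain $d$.

In step $i=1,\dots,K+H$, keep active the half $A_{i,d}$ of $A_{i-1,d}$ with the larger scores. Then lower the active slack to $\sigma_i$ as follows, writing $a_i=\sigma_{i-1}-\sigma_i$.

- For $i\le K$, set $\sigma_i=(1-\epsilon/n)\sigma_{i-1}$ and issue the bundle $(A_{i,d},a_i)_d$.
- For $i=K+h$, set $\sigma_i=(3/5)^h\sigma_K$ if $h<H$, and $\sigma_i=2^{-H}\sigma_K$ if $h=H$. Issue one bundle for each domain $d$. In domain $d$ it uses $(A_{i,d},a_i)$. In every other domain it uses that domain's whole part of group $H-1$, with the number $4a_i$.

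Group $H-1$ loses slack at most $4n\sigma_K\le\epsilon$ in these steps. Hence $\sigma_0\ge1/2$ for every group.

*2) Online Load.* Let $Z_H$ be the mean active score in group $H$. By (7), no bundle decreases $\sum_H4^HZ_H$, and neither does any halving.

At the end, the active resources of group $H$ have slack at most $2^{-H}$. If all expected loads are at most $c$, then

$$n\sum_H4^H\le\sum_H4^H\big(c+n2^{-H}\big),$$

so $c\ge n-2n2^{-R}$.

Take the largest $R$ for which the construction uses at most $J$ resources. Then $J<n2^{K+R+2}$, and so $c\ge n-n^22^{K+3}/J$. If no such $R$ exists, this bound is trivial.

*3) Feasibility.* By Proposition 2, it suffices to bound the off-diagonal part of $\mathbf y^\top M\mathbf y$ by $\sum_j\sigma(j)y_j^2$, using the final slacks. A bundle contributes

$$\sum_{d\ne e}\sqrt{a_da_e}\,y[B_d]\,y[B_e]\le\sum_d(1/\nu_d-1)\,a_d\,y[B_d]^2,$$

by Cauchy–Schwarz, for any positive probability vector $\boldsymbol\nu$.

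In steps $i\le K$, take $\boldsymbol\nu$ uniform. In step $K+h$, put $\gamma_h=\epsilon(3/4)^h$. Give the distinguished domain weight $1/(1+\gamma_h)$ and divide the rest equally, so that the other domains have $1/\nu_e\le2n/\gamma_h$.

Now fix a group and a domain, and drop the index $d$. Let $C_i$ be the total coefficient of $y[A_i]^2$. The coefficient $C_0$ comes from the preceding group and satisfies

$$C_0\le8n^2(1-\epsilon/n)^K\sum_{h\ge1}\frac{(3/5)^{h-1}}{\gamma_h}\le\epsilon.$$

The others satisfy

$$C_i\le\epsilon\sigma_{i-1}\quad(1\le i\le K),\qquad C_{K+h}\le(3/5)^{h-1}\sigma_K\gamma_h.$$

For group $0$ only $C_0$ occurs, and $P_0Q_0\le2\epsilon$.

For $H\ge1$, put $q_i=2^{-i}/\sigma_i$. Then $q_0\le2$, $q_i\le\frac56q_{i-1}$ for $1\le i<K+H$, and $q_{K+H}=q_K$. With $l'=\min\{l,K\}$, summing geometric series gives

$$\frac{Q_l}{|A_0|}\le\sum_{i\ge l}q_i\le7q_{l'},\qquad|A_0|P_l=\sum_{i\le l}2^iC_i\le\frac{(2+10+15)\epsilon}{q_{l'}}.$$

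The three terms come from $i=0$, from $1\le i\le l'$, and from $K<i\le l$. Thus $P_lQ_l\le189\epsilon<1/4$. Lemma 4, summed over groups and domains, proves feasibility. ∎

## Appendix F. Proof of Theorem 5

*(i)* The square-root rule gives resource $j$ the load $(M\mathbf 1)_j$. By Proposition 2, $0\preceq M\preceq I$, so $\|2M-I\|\le1$. Therefore

$$(M\mathbf 1)_j=\tfrac12+\tfrac12\big((2M-I)\mathbf 1\big)_j\le\frac{1+\sqrt J}2.$$

For the lower bound, let $J=k^2$ with $k\ge2$; the case $J=1$ is trivial. For each set $S$ of $k$ resources, consider the request on $S$ with $\mathbf b=0$ and common coefficient

$$a=\frac{k+1}{2k}\binom{J-1}{k-1}^{-1}.$$

Every split satisfies $\sum_{j\in S}1/w_j\ge k^2$. By averaging, there is a resource $j$ for which the mean of $\mathbb E[1/w_j]$ over the sets $S\ni j$ is at least $k$.

Issue exactly the requests with $S\ni j$. Because the policy depends only on the current request, $j$ receives expected load at least $(k+1)/2$.

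Offline, give $j$ the share $\frac{k+1}{2k}$ and every other member of $S$ the share $\frac1{2k}$. Resource $j$ then has load $1$, and every other resource has load

$$\frac{k+1}{2k}\cdot\frac{k-1}{J-1}\cdot2k=1.$$

The sequence is therefore feasible.

*(ii)* The equal split has factor $J$. For any policy that chooses before seeing the request, some $j$ has $\mathbb E[1/w_{1,j}]\ge J$. The single request with $\Gamma=\{j\}$, $a_j=1$, and $b_j=0$ is feasible and gives $j$ expected load at least $J$. ∎
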